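\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\large Equivalence between tails and norms, and exactness of\\[1mm]
majorizing measures, for Orlicz and Grand Lebesgue increments}

\vspace{6mm}
{\bf Abstract}
\end{center}

We study random fields whose increments are bounded in a supremum of Luxemburg norms. Orlicz and Grand Lebesgue norms are of this kind. We prove that the majorizing measure condition characterizes the boundedness of all such fields, on every compact metric space, if and only if the norm is equivalent to its own Markov tail bound. When it is not, no other monotone integral test on the measures of balls gives a characterization either. For every such norm we also find, up to absolute constants, the worst-case loss of the majorizing measure bound on spaces with $n$ points. For $L_p$ this loss is $(1+\ln n)^{1/p}$. Cram\'er's condition is not assumed.

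\section{Definitions. Notation. Earlier results. Statement of the problem.}

Random variables are real valued and may be defined on any probability space. We write $|\eta|_p=(\E|\eta|^p)^{1/p}$. A {\it Young function} is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$. Fix a non-empty family $\F$ of Young functions and put
\[
\|\eta\|=\inf\{c>0:\ \E\Phi(|\eta|/c)\le1\ \text{ for all }\Phi\in\F\},\tag{1.1}
\]
\[
N(u)=\sup_{\Phi\in\F}\Phi(u),\qquad V(y)=\sup\{u\ge0:\ N(u)\le y\},\qquad V(\infty)=\sup_y V(y).
\]
We assume only that $V(1)>0$. By Markov's inequality, $\|\eta\|\le1$ implies the {\it tail bound}
\[
\Prob(|\eta|\ge u)\le 1/N(u),\qquad u>0.\tag{1.2}
\]
Let $U$ be uniform on $(0,1)$. The variable $\zeta=V(1/U)$ satisfies $\Prob(\zeta\ge u)=\min(1,1/N(u))$, so it is the stochastically largest variable that obeys (1.2). Define
\[
\Delta=\|\zeta\|,\qquad \Delta_n=\|V(\min(1/U,n))\|,\qquad\text{so that }\ 1\le\Delta_n\uparrow\Delta.\tag{1.3}
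\]
Thus $\Delta$ is the largest norm that is compatible with (1.2). {\it The tail bound and the norm are equivalent, up to a scale factor, exactly when $\Delta<\infty$.}

Let $(T,d)$ be a compact metric space with diameter $D$ and closed balls $B(t,\eps)$. A random field $(\xi_t)_{t\in T}$ is {\it admissible} if
\[
\|\xi_s-\xi_t\|\le d(s,t),\qquad s,t\in T.
\]
It is {\it bounded} if it is almost surely bounded on each countable subset of $T$. Put
\[
S(T)=\sup\ \E\max_{s,t\in F}|\xi_s-\xi_t|,\tag{1.4}
\]
where the supremum is over admissible fields and finite sets $F\subset T$. For Borel probability measures $m$ on $T$ put
\[
\sigma_m(t)=\int_0^D V\Big(\frac1{m(B(t,\eps))}\Big)\,d\eps,\qquad M(T)=\inf_m\,\sup_{t\in T}\sigma_m(t).\tag{1.5}
\]
The {\it majorizing measure condition} is $M(T)<\infty$. It depends on the norm only through the tail bound (1.2).

\medskip
{\bf Our aim is to decide for which norms (1.1) this condition is exact on all metric spaces, and to measure its error for the remaining norms. We show that both answers are given by the gap between tails and norms.}
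\medskip

The results are as follows.
\begin{itemize}
\item The largest value of $M(T)/S(T)$ over metric spaces with at most $n$ points lies between $\Delta_n/3200$ and $8\Delta_n$, for all $n\ge3$ (Theorem 4.1).
\item The condition $M(T)<\infty$ characterizes the boundedness of all admissible fields, on all compact spaces, if and only if $\Delta<\infty$. If $\Delta=\infty$, no test of the form $\sup_t\int_0^D f(\eps,m(B(t,\eps)))\,d\eps<\infty$, with $f\ge0$ non-increasing in its second argument, does so (Theorem 5.1).
\item For an Orlicz norm with $\ln N(e^t)$ eventually convex, this means that $N(u)\ge u^{c\ln\ln u}$ for some $c>0$ and all large $u$. For a Grand Lebesgue norm with $p\ln\psi(p)$ convex, it means that $\psi$ is finite on $[1,\infty)$ and $\psi(p)\le\exp(e^{Cp})$ for some $C$ (Proposition 5.1).
\end{itemize}
The numerical constants are not optimized.

Our starting point is the paper [8] of Kozachenko, Ostrovsky and Sirota. It gives sufficient conditions, without Cram\'er's condition, for a tail bound to be equivalent to a Grand Lebesgue or an Orlicz norm. A counterexample to the equivalence is given in [12], and a criterion for Orlicz spaces in [6]. Such norms are used mainly to control random fields, see [4], [11].

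Majorizing measures go back to Fernique [5], and Talagrand [13] proved their necessity for Gaussian fields. The problem above, for one Young function $\Phi$, is the subject of Talagrand's paper [14], which gives necessary conditions and sufficient conditions in the form of integral tests on the measures of balls. Bednorz [1] proved that $S(T)\le32M(T)$ for every Young function. The converse is known on ultrametric spaces [14], on spaces where $d^q$ is a metric for some $q>1$ [2], and on all spaces when $\Phi$ grows essentially faster than $u^{c\ln\ln u}$ [14]. It can fail on Euclidean cubes, where Sobolev embeddings do better than chaining; the simplest case is $T=[0,1]$, $\Phi(u)=u$. These examples concern functions close to integer powers. To our knowledge, neither the exact class of norms for which the converse holds on all spaces nor the size of the loss in general was known.

The two estimates of Section 3 adapt the arguments of [1] and [14] to the norms (1.1). The new step is Lemma 4.1, which builds an extremal metric space from an arbitrary norm. It uses series-parallel graphs, in the spirit of the diamond graphs [7] and of Laakso's spaces [9].

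\section{Grand Lebesgue, Orlicz and weak Lebesgue spaces.}

Three choices of $\F$ are of main interest.

{\it Orlicz spaces.} If $\F=\{N\}$, then (1.1) is the Luxemburg norm.

{\it Grand Lebesgue spaces.} Let $1<b\le\infty$ and let $\psi:[1,b)\to(0,\infty)$ satisfy $\inf\psi>0$. Put $h(p)=p\ln\psi(p)$. The functions $\Phi_p(u)=(u/\psi(p))^p$, $1\le p<b$, give the norm of the space $G\psi$:
\[
\|\eta\|=\sup_{1\le p<b}\frac{|\eta|_p}{\psi(p)},\qquad \ln N(e^t)=h^*(t)=\sup_{1\le p<b}(pt-h(p)).
\]
Here (1.2) is the tail bound $\exp(-h^*(\ln u))$ studied in [8].

{\it Weak Lebesgue spaces.} For $p>1$, the functions $\Phi_a(u)=a^{p-1}(u-a)_+$, $a>0$, give $N(u)=c_pu^p$ with $c_p=(p-1)^{p-1}p^{-p}$. Since
\[
\E\Phi_a(\zeta)\le a^{p-1}\int_a^\infty\frac{du}{c_pu^p}=\frac1{c_p(p-1)},
\]
we have $\Delta<\infty$. So this norm is equivalent to $\sup_u u\,\Prob(|\eta|>u)^{1/p}$.

We collect some facts about the general norm (1.1). It is monotone under stochastic domination of absolute values. It is countably subadditive on non-negative variables, by monotone convergence. The function $V$ is non-decreasing and concave, hence continuous on $(0,\infty)$, and
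\[
V(cy)\le cV(y)\quad(c\ge1),\qquad \|1_Q\|=1/V(1/\Prob(Q)).\tag{2.1}
\]
In particular, $v\mapsto vV(1/v)$ is non-decreasing. If $\|\eta\|\le1$ and $\Prob(Q)>0$, Jensen's inequality for each $\Phi\in\F$ gives
\[
\E\big(|\eta|\ \big|\ Q\big)\le V(1/\Prob(Q)).\tag{2.2}
\]

\stmt{Lemma 2.1.} {\it If $\|\eta\|\le1$, $0<v\le1$ and $a\ge V(1/v)$, then $\E(|\eta|-a)_+\le va$.}

\stmt{Proof.} Let $Q=\{|\eta|>a\}$ and suppose that $\alpha=\Prob(Q)>0$. By (2.2), $V(1/\alpha)>a\ge V(1/v)$, so $\alpha<v$. Hence $\E|\eta|1_Q\le\alpha V(1/\alpha)\le vV(1/v)\le va$.\done

Replacing each $\Phi(u)$ by $\Phi(V(1)u)$ divides both $S$ and $M$ by $V(1)$ and does not change $\Delta_n$. We may therefore assume that $V(1)=1$, and we do so in Sections 3 and 4 and in the proof of Theorem 5.1. Then $\E|\eta|\le\|\eta\|$. The non-random field $\xi_t=d(t,t_0)$ is admissible, so
\[
D\le S(T).\tag{2.3}
\]

\section{Auxiliary estimates from the chaining method.}

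The first estimate follows Bednorz [1] in using balls of prescribed measure. We replace his averaging operators by greedy nets of the type used in [10].

\stmt{Proposition 3.1.} {\it For every compact metric space, $S(T)\le3200\,M(T)$.}

\stmt{Proof.} Let $F\subset T$ be finite. Push a measure $m$ forward to $F$ by a Borel nearest point map. For $t\in F$, the image measure gives $B(t,2\eps)$ a mass of at least $m(B(t,\eps))$. Hence $M(F)\le2M(T)$. Averaging with the uniform measure on $F$ costs another factor 2, by (2.1). So it suffices to prove $S(T)\le800\,\sigma$ when $T$ is finite, $D>0$, $m$ charges every point, and $\sigma=\max_t\sigma_m(t)$.

Put $r_0(t)=D$ and, for $k\ge1$,
\[
r_k(t)=\min\{r\ge0:\ V(1/m(B(t,r)))\le10^k\}.
\]
These functions are 1-Lipschitz in $t$ and non-increasing in $k$, and $r_\kappa\equiv0$ for some $\kappa$. If $\eps<r_k(t)$, then $10^k\le V(1/m(B(t,\eps)))$. Summing the geometric series and integrating in $\eps$, we get
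\[
\sum_k10^kr_k(t)\le2\sigma.\tag{3.1}
\]

For each $k$, scan $T$ in order of non-decreasing $r_k$. Keep a point $z$ if its distance to every point kept earlier exceeds $4r_k(z)$. Let $T_k$ be the set of kept points. Then $T_0$ is a single point $t_0$, and $T_\kappa=T$. Every $t$ has a point $\pi_kt\in T_k$ with
\[
d(t,\pi_kt)\le4r_k(t),\qquad r_k(\pi_kt)\le r_k(t).
\]
The balls $B_k(z)=B(z,r_k(z))$, $z\in T_k$, are disjoint. Moreover, $r_k(x)\ge r_k(z)/2$ for $x\in B_k(z)$. Otherwise $\pi_kx$ would have been kept before $z$ and would lie within $3r_k(z)$ of $z$. Consequently, for $z\in T_{k+1}$ and $x\in B_{k+1}(z)$,
\[
r_k(z)\le r_k(x)+r_{k+1}(z)\le3r_k(x).\tag{3.2}
\]

For an admissible field set
\[
Y=\sum_{k<\kappa}\ \sum_{z\in T_{k+1}}\big(|\xi_z-\xi_{\pi_kz}|-10^{k+1}d(z,\pi_kz)\big)_+.
\]
Apply Lemma 2.1 with $v=m(B_{k+1}(z))$ and $a=10^{k+1}$. By (3.2), the term with indices $k,z$ has expectation at most
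\[
4r_k(z)\,10^{k+1}m(B_{k+1}(z))\le12\cdot10^{k+1}\int_{B_{k+1}(z)}r_k\,dm.
\]
Disjointness and (3.1) now give $\E Y\le240\,\sigma$.

Given $t$, put $t_\kappa=t$, $t_k=\pi_kt_{k+1}$ and $s_k=d(t_k,t_{k+1})$. Since $r_k$ is 1-Lipschitz, $s_k\le4r_k(t)+4\sum_{j>k}s_j$. Therefore
\[
\sum_k10^ks_k\le8\sigma+\frac49\sum_k10^ks_k,
\]
and the sum is at most $16\sigma$. Thus $|\xi_t-\xi_{t_0}|\le160\,\sigma+Y$ for all $t$, and $S(T)\le800\,\sigma$.\done

The second estimate uses a test field of the kind introduced by Talagrand [14]. We choose its measure by a fixed point argument, so that the lower bound holds with probability one.

\stmt{Proposition 3.2.} {\it Let $F\subset T$ be non-empty and have at most $n$ points. There is a non-negative admissible field on $T$ such that $\|\xi_t\|\le D$ for all $t$ and, almost surely,}
\[
\max_{s,t\in F}|\xi_s-\xi_t|\ge\frac{M(F)}{8\Delta_n}.
\]

\stmt{Proof.} For a probability measure $\mu$ on $F$, let $\mu'$ be the average of $\mu$ and the uniform measure on $F$. Compute $\sigma_{\mu'}$ in the space $F$; it depends continuously on $\mu$. Assign to $\mu$ the set of probability measures carried by the maximizers of $\sigma_{\mu'}$. By Kakutani's theorem this correspondence has a fixed point $\mu$. Then $\sigma_{\mu'}(\omega)\ge M(F)$ for $\mu$-almost every $\omega$.

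On the probability space $(F,\mu)$ define
\[
G(\omega,\eps)=V\Big(\frac1{\mu'(B(\omega,2\eps))}\Big),\qquad
\eta_t(\omega)=\int_{d(t,\omega)}^DG(\omega,\eps)\,d\eps,\quad t\in T.
\]
The variable $U_t(\omega)=\mu(B(t,d(t,\omega)))$ satisfies $\mu(U_t\le u)\le u$. The ball $B(\omega,2d(t,\omega))$ contains $B(t,d(t,\omega))$, so its $\mu'$-measure is at least $\frac12\max(U_t,1/n)$. Hence
\[
G_t(\omega):=G(\omega,d(t,\omega))\le2V(\min(1/U_t,n)),\qquad\|G_t\|\le2\Delta_n.
\]
Since $G$ is non-increasing in $\eps$, we have $\eta_t\le DG_t$ and $|\eta_s-\eta_t|\le d(s,t)(G_s+G_t)$. So $\xi=\eta/(4\Delta_n)$ is admissible and $\|\xi_t\|\le D$.

Finally, each $\omega$ has a point $t\in F$ with $d(t,\omega)\ge\frac12{\rm diam}\,F$. For this point, $\eta_\omega(\omega)-\eta_t(\omega)\ge\frac12\sigma_{\mu'}(\omega)$, which is at least $\frac12M(F)$ almost surely.\done

\stmt{Lemma 3.1.} {\it If $T$ is compact, then $M(T)\le\sup\{M(F):F\subset T\text{ finite}\}$.}

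\stmt{Proof.} Call the supremum $M_0$. Take increasing finite sets $F_k$ with dense union, and measures $m_k$ on $F_k$ that attain $M(F_k)$ within $1/k$. Pass to a subsequence that converges weakly to $m$. Since $m(B)\ge\limsup m_k(B)$ for closed balls, Fatou's lemma gives $\sigma_m\le M_0$ on $\bigcup F_k$. For any $t\in T$ and $\delta>0$, choose $t'\in\bigcup F_k$ within $\delta$ of $t$. Then $B(t,\eps)\supset B(t',\eps-\delta)$, so the part of $\sigma_m(t)$ over $\eps>\delta$ is at most $M_0$. Let $\delta\to0$.\done

\section{Main results: connection between tail behavior and the loss of chaining.}

By Proposition 3.1, $M(T)$ bounds $S(T)$ from above. We now determine by how much it can exceed $S(T)$.

\stmt{Theorem 4.1.} {\it For every norm (1.1) and every $n\ge3$,
\[
\frac{\Delta_n}{3200}\ \le\ \sup_{2\le|T|\le n}\frac{M(T)}{S(T)}\ \le\ 8\Delta_n.\tag{4.1}
\]
The lower bound holds already for the path metric of a series-parallel graph.}
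\medskip

The proof rests on the following lemma, which is stated so as to serve Section 5 as well.

\stmt{Lemma 4.1.} {\it Let $n\ge3$. There exist a series-parallel graph with vertex set $T$, where $2\le|T|\le n$, a random vertex $x$, and a non-decreasing right-continuous step function $v:[0,\infty)\to\{1,\frac12,\frac14,\dots\}$ with $v(D)=1$, such that the following hold for the path metric. For every finite measure $m$ on $T$ and every $\eps\ge0$,
\[
\Prob\big(m(B(x,\eps))\le v(\eps)\,m(T)\big)\ge\frac14.\tag{4.2}
\]
Moreover,}
\[
J:=\int_0^DV(1/v(\eps))\,d\eps\ \ge\ \frac{\Delta_n}{800}\,S(T).\tag{4.3}
\]

\stmt{Proof.} {\it Step 1. One Young function that detects the gap.} Let $K\ge1$ be the largest integer with $2^K+1\le n$. Then $n\le2^{K+1}$. Put
\[
\lambda=\Delta_n/5,\qquad w_i=2^{i-1-K},\qquad z_i=V(2^{K-i})/\lambda,\qquad 1\le i\le K.
\]
The sequence $z_i$ is non-increasing. By (2.1), the variable $\zeta_n=V(\min(1/U,n))$ is at most $2\lambda z_i$ when $w_i<U\le2w_i$, and at most $4\lambda z_1$ when $U\le w_1$. Since $4\lambda<\Delta_n$, some $\Phi\in\F$ has $\E\Phi(\zeta_n/(4\lambda))>1$. For this $\Phi$,
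\[
\sum_{i=1}^Kw_i\Phi(z_i)>\frac12.\tag{4.4}
\]

{\it Step 2. The choice of scales.} Let $\Phi'$ be the right derivative, and put $a_i=w_i\Phi'(z_i)$ and $\beta=a_1$. Then $a_i\le2a_{i-1}$ for $i\ge2$, and $\beta>0$ by (4.4). Define a set $A\subset\{1,\dots,K\}$ and lengths $L_i$ recursively, starting from $L_0=1$:
\[
\begin{array}{ll}
i\in A\ \text{ and }\ L_i=2L_{i-1},&\text{if }\ \beta L_{i-1}\le a_i;\\[1mm]
i\notin A\ \text{ and }\ L_i=L_{i-1},&\text{otherwise}.
\end{array}\tag{4.5}
\]
Thus $1\in A$. We claim that $\beta L_i\ge a_i$ for all $i\ge1$. This is clear if $i=1$ or $i\notin A$. In the remaining case, induction gives $\beta L_i=2\beta L_{i-1}\ge2a_{i-1}\ge a_i$.

Put
\[
W=\sum_{i\in A}L_{i-1}z_i\ \ge\ z_1,\qquad z_{K+1}=0.
\]
By convexity, $\Phi(z_i)\le\sum_{j\ge i}\Phi'(z_j)(z_j-z_{j+1})$. Also $\sum_{i\le j}w_i\le2w_j$. Hence (4.4) and summation by parts give
\[
\frac12<2\sum_{j=1}^Ka_j(z_j-z_{j+1})\le2\beta\sum_{j=1}^KL_j(z_j-z_{j+1})=2\beta(z_1+W)\le4\beta W.
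\]
Therefore
\[
1/\beta\le8W.\tag{4.6}
\]

{\it Step 3. The graph.} Let $\Gamma_0$ be one edge of length 1, directed from a source to a sink. Form $\Gamma_i$ from two copies of $\Gamma_{i-1}$.
\begin{itemize}
\item If $i\in A$, join them in series: identify the sink of the first copy with the source of the second.
\item If $i\notin A$, join them in parallel: identify the two sources, and identify the two sinks.
\end{itemize}
Let $T$ be the vertex set of $\Gamma_K$, with the undirected path metric. The graph is connected and has $2^K$ edges, so $|T|\le n$. Its edges are partitioned into $2^{K-i}$ copies of $\Gamma_i$, for each $i$. Write $e^-$ and $e^+$ for the initial and final vertex of an edge $e$. The following facts are immediate by induction.

\smallskip
(G1) The vertices have integer heights, and each edge raises the height by one. In a copy of $\Gamma_i$ the sink is $L_i$ higher than the source, and each of the $L_i$ layers contains the same number of edges. In particular, $D\ge L_K$.

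(G2) For any function $f$ on $T$ and any copy of $\Gamma_i$, the difference $f(\text{sink})-f(\text{source})$ equals $L_i$ times the average of $f(e^+)-f(e^-)$ over the edges of the copy.

(G3) Call a vertex of a copy of $\Gamma_i$ {\it interior} if it is neither its source nor its sink. Every edge at an interior vertex belongs to that copy. Distinct copies of $\Gamma_i$ have disjoint interiors.
\smallskip

{\it Step 4. Every admissible field has small oscillation.} Let $f$ be a function on $T$ and let $o$ be the source of $\Gamma_K$. Put
\[
Y(f)=2^{-K}\sum_e\Phi(|f(e^+)-f(e^-)|).
\]
Fix an edge $e$ and let $E_0=\{e\}$. For $i\ge1$, the copy of $\Gamma_i$ containing $e$ consists of two copies of $\Gamma_{i-1}$. Let $E_i$ be the edge set of the one that does not contain $e$. The sets $E_0,\dots,E_K$ partition the edges, in the proportions $w_0:=w_1,\ w_1,\dots,w_K$. Let $g_i$ be the average over $E_i$ of the absolute increments of $f$. By Jensen's inequality,
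\[
\sum_{i=0}^Kw_i\Phi(g_i)\le Y(f).\tag{4.7}
\]

Consider the sources of the copies of $\Gamma_{i-1}$ and $\Gamma_i$ that contain $e$. They either coincide, or else $i\in A$ and they are the sink and the source of the copy with edge set $E_i$. By (G2), for either endpoint $t$ of $e$,
\[
|f(t)-f(o)|\le g_0+\sum_{i\in A}L_{i-1}g_i.
\]
For $i\in A$, the rule (4.5) and convexity give
\[
\beta L_{i-1}(g_i-z_i)_+\le w_i\Phi'(z_i)(g_i-z_i)_+\le w_i\Phi(g_i).
\]
In the same way, $\beta(g_0-z_1)_+\le w_0\Phi(g_0)$. Together with (4.7), these bounds yield
\[
\max_{t\in T}|f(t)-f(o)|\le z_1+W+Y(f)/\beta.
\]
An admissible field has $\E Y(\xi)\le1$, because $\Phi\in\F$. By (4.6),
\[
S(T)\le2(2W+8W)=20W.\tag{4.8}
\]

{\it Step 5. Every measure has small balls.} For $\eps<L_K/4$ put $v(\eps)=\min(1,2^{i+1-K})$, where $i$ is the least element of $A$ with $\eps<L_i/4$. For larger $\eps$ put $v(\eps)=1$. Let $x=e^-$, where the edge $e$ is chosen uniformly at random.

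Inequality (4.2) is trivial when $v(\eps)=1$. So let $i\in A$ and $\eps<L_i/4$. The copy of $\Gamma_i$ containing $e$ is uniformly distributed. By (G3) and Markov's inequality, with probability at least $1/2$ its interior has mass at most $2^{i+1-K}m(T)$.

Given this copy, the height of $x$ above its source is uniform on $\{0,\dots,L_i-1\}$, by (G1). Since $L_i$ is a power of two and $L_i\ge2$, this height lies in $[L_i/4,3L_i/4]$ with probability at least $1/2$. In that case both the source and the sink are at distance at least $L_i/4$ from $x$. By (G3), $B(x,\eps)$ then lies in the interior of the copy. This proves (4.2).

The intervals $[L_i/8,L_i/4)$, $i\in A$, are disjoint. On the one with index $i$ we have $V(1/v(\eps))\ge\frac12V(2^{K-i})=\frac12\lambda z_i$. Hence
\[
J\ge\sum_{i\in A}\frac{L_{i-1}}4\cdot\frac{\lambda z_i}2=\frac{\lambda W}8.
\]
With (4.8) and $\lambda=\Delta_n/5$, this is (4.3).\done

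\stmt{Proof of Theorem 4.1.} The upper bound is Proposition 3.2 with $F=T$. For the lower bound take the graph of Lemma 4.1. By (4.2), every probability measure $m$ satisfies
\[
\max_t\sigma_m(t)\ge\E\sigma_m(x)\ge J/4.
\]
Now apply (4.3).\done

\stmt{Example 4.1.} For $L_p$, $1\le p<\infty$, we have $V(y)=y^{1/p}$ and
\[
\Delta_n=\big(\E\min(1/U,n)\big)^{1/p}=(1+\ln n)^{1/p}.
\]
So this is the exact order of the worst-case loss, with constants independent of $p$. In particular, the lower bound on $S(T)$ recalled in [3, Section 8] needs a restriction on the metric, such as the one in [2].

\stmt{Example 4.2.} For any norm (1.1), $\E N(\zeta_n)\le\E\min(1/U,n)=1+\ln n$. By convexity, $\Delta_n\le1+\ln n$. Thus $L_1$ has the largest possible order of loss.

\section{Main results: connection between tail behavior and criteria for boundedness.}

We now pass to compact spaces and allow an arbitrary integral test of the form considered in [14]. A {\it test} is a Borel function $f:(0,\infty)\times[0,1]\to[0,\infty]$ that is non-increasing in its second argument. A compact space $T$ {\it passes} the test if it carries a probability measure $m$ with
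\[
\sup_{t\in T}\int_0^Df\big(\eps,m(B(t,\eps))\big)\,d\eps<\infty.\tag{5.1}
\]

\stmt{Theorem 5.1.} {\it For every norm (1.1) the following are equivalent.

{\rm(a)} The tail bound (1.2) is equivalent to the norm, that is, $\Delta<\infty$.

{\rm(b)} For every compact metric space $T$, all admissible fields on $T$ are bounded if and only if $M(T)<\infty$.

{\rm(c)} There is a test such that, for every compact metric space $T$, all admissible fields on $T$ are bounded if and only if $T$ passes it.

If they hold, then $M(T)/(8\Delta)\le S(T)\le3200\,M(T)$ for all compact $T$. If they fail, there is a countable compact space with $M(T)=\infty$ on which every admissible field is almost surely continuous.}

\stmt{Proof.} (a)$\Rightarrow$(b). The two-sided estimate follows from Propositions 3.1 and 3.2 and Lemma 3.1. In particular, $M(T)<\infty$ implies that every admissible field is bounded.

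Suppose that $M(T)=\infty$. By Lemma 3.1 there are finite sets $F_k$ with $M(F_k)\ge4^k$. Let $\xi^{(k)}$ be the fields of Proposition 3.2, realized on a product space, and put $\xi=\sum_{k\ge1}2^{-k}\xi^{(k)}$. Each $\xi_t$ has finite norm, and $\xi$ is admissible. All terms are non-negative, so $\max_{F_k}\xi\ge2^k/(8\Delta)$ almost surely. Thus $\xi$ is unbounded.

(b)$\Rightarrow$(c). Take $f(\eps,v)=V(1/v)$.

(c)$\Rightarrow$(a). Suppose that $\Delta=\infty$. We construct two compact spaces $T$ and $T'$. All admissible fields on $T$ will be bounded, some admissible field on $T'$ will be unbounded, and $T'$ will pass every test that $T$ passes. This contradicts (c).

{\it The space $T$.} Since $\Delta_n\to\infty$, Lemma 4.1 and a rescaling of the metric give finite spaces $T_k$, $k\ge1$, of diameter $D_k$, with random points $x_k$ and functions $v_k$ that satisfy (4.2) and
\[
S(T_k)=2^{-k},\qquad J_k=\int_0^{D_k}V(1/v_k(\eps))\,d\eps\ge k.
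\]
By (2.3), $D_k\le2^{-k}$. Let $T$ be the disjoint union of the $T_k$ and one further point $o$. Place every point of $T_k$ at distance $2^{-k}$ from $o$ and from every point of $T_l$, $l>k$. This is a compact metric space of diameter $1/2$.

For an admissible field, $\E\max_{t\in T_k}|\xi_t-\xi_o|\le2^{1-k}$. These bounds are summable, so the field is almost surely continuous and bounded. A ball of radius less than $2^{-k}$ centered in $T_k$ lies in $T_k$. Hence (4.2) gives $M(T)\ge J_k/4$ for all $k$, and $M(T)=\infty$. This proves the last assertion of the theorem.

{\it The space $T'$.} Write $v_k(0)=2^{-q}$ and let $T_k'=\{0,1\}^q$. If two distinct words have a longest common prefix of length $j$, set their distance equal to
\[
d'=\min\{\eps:\ v_k(\eps)\ge2^{-j}\}.
\]
This is an ultrametric of diameter at most $D_k$. Every ball of radius $\eps$ has uniform measure exactly $v_k(\eps)$. Assemble $T'$ from the spaces $T_k'$ and a point $o$, with the same distances between the pieces as in $T$.

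Let $\omega_k$ be independent and uniform on $T_k'$. Put $\xi_o=0$ and
\[
\xi_t=\frac12\int_0^{D_k}V(1/v_k(\eps))\,1_{\{d'(t,\omega_k)\le\eps\}}\,d\eps,\qquad t\in T_k'.
\]
By (2.1) the integrand has norm 1 for each $\eps$. Hence $\|\xi_t\|\le2^{-k-1}$, which gives admissibility for points in different pieces. For $s,t\in T_k'$ the two integrands coincide when $\eps\ge d'(s,t)$, so $\|\xi_s-\xi_t\|\le d'(s,t)$. Thus $\xi$ is admissible. Its value at the point $t=\omega_k$ is $J_k/2\ge k/2$, so it is unbounded.

{\it Comparison of the tests.} Let $m$ satisfy (5.1) on $T$, with supremum $C$. Define $m'$ on $T'$ by giving $o$ the mass $m(\{o\})$ and spreading the mass $m(T_k)$ uniformly over $T_k'$. Balls centered at $o$ have the same mass in both spaces.

Let $t\in T_k'$. If $\eps\ge2^{-k}$, then $m'(B(t,\eps))=m(B(x_k,\eps))$. If $\eps<2^{-k}$, then $m'(B(t,\eps))=v_k(\eps)m(T_k)$. By (4.2) and the monotonicity of $f$, in both cases
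\[
f\big(\eps,m'(B(t,\eps))\big)\le4\,\E f\big(\eps,m(B(x_k,\eps))\big).
\]
Integrating over $0<\eps<1/2$, we see that $m'$ satisfies (5.1) on $T'$ with supremum at most $4C$.\done

It remains to make condition (a) explicit. For an Orlicz norm it says, with no regularity assumption, that
\[
\int_1^\infty N\big(V(y)/C\big)\,\frac{dy}{y^2}<\infty\quad\text{for some }C<\infty;
\]
compare [6]. Under logarithmic convexity it becomes a growth condition.

\stmt{Proposition 5.1.} {\it Put $H(t)=\ln N(e^t)$. Suppose that either

{\rm(i)} the norm is an Orlicz norm and $H$ is convex for large $t$, or

{\rm(ii)} the norm is that of a space $G\psi$.

\noindent Then the conditions of Theorem 5.1 hold if and only if
\[
\liminf_{t\to\infty}\frac{H(t)}{t\ln t}>0.\tag{5.2}
\]
In case {\rm(ii)}, if $h$ is convex, (5.2) holds if and only if $b=\infty$ and $\psi(p)\le\exp(e^{Cp})$ for some $C$ and all $p\ge1$.}

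\stmt{Proof.} If $N$ takes the value $\infty$, then $\zeta$ is bounded, and both (a) and (5.2) hold. Otherwise choose $t_0$ so that $H$ is convex and non-negative on $[t_0,\infty)$. There $\Prob(\ln\zeta\ge t)=e^{-H(t)}$. The right derivative satisfies $H'\ge1$, since $N(u)/u$ is non-decreasing. By convexity, (5.2) is equivalent to
\[
H'(t)\ge c\ln t\quad\text{for some $c>0$ and all large }t.\tag{5.3}
\]

{\it Sufficiency.} Assume (5.3) and take $a>1/c$. For a large integer $j_0$,
\[
\E\big[N(e^{-a-1}\zeta);\ \zeta\ge e^{j_0}\big]\le\sum_{j\ge j_0}e^{H(j-a)-H(j)}\le\sum_{j\ge j_0}(j-a)^{-ac}<\infty.
\]
By convexity, $\E N(\zeta/C)\le1$ for large $C$. Every $\Phi\in\F$ is at most $N$, so $\Delta\le C$.

{\it Necessity in case} (i). Let $e^a>\Delta$ and $t_1=t_0+a$. For $s>t_1$,
\[
1\ge\E N(e^{-a}\zeta)\ge\int_{t_1}^se^{H(t-a)-H(t)}H'(t)\,dt\ge(s-t_1)e^{-aH'(s)}.
\]
This gives (5.3).

{\it Necessity in case} (ii). Let $\Delta<\infty$ and let $k\ge1$ be an integer. Suppose that $k\le H'\le k+1$ inside a bounded interval of length $l\ge1$ contained in $[t_0,\infty)$. Cut it into $q=\lceil\sqrt l\,\rceil$ equal parts, each of length $2R\ge\sqrt l/2$. Inside one of them, say $[s-R,s+R]$, the slope $H'$ varies by at most $1/q$. Hence
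\[
H(s+R)+H(s-R)-2H(s)\le R/q\le1/2.
\]
Choose $p\in[1,b)$ with $ps-h(p)\ge H(s)-1/4$. The function $G(t)=H(t)-pt+h(p)$ is convex and non-negative, and $G(s)\le1/4$. Therefore $G(s+R)+G(s-R)\le1$, and $G\le1$ on $[s-R,s+R]$. From $G(s+R)\ge G(s)-1/4$ we also get $p\le k+1+1/(4R)\le k+2$. Now
\[
\Delta^pe^{h(p)}\ge\E\zeta^p\ge\int_{s-R}^{s+R}e^{pt-H(t)}\,dt\ge2R\,e^{h(p)-1},
\]
so $l\le4e^2\Delta^{2k+4}$. Summing over the slopes below $k$, we find that the interval $\{t\ge t_0:H'(t)<k\}$ has length at most $C^k$, for a constant $C>1$. This is (5.3).

{\it The condition on $\psi$.} The stated bound is equivalent to $h(p)\le e^{Cp}$, with another constant $C$. If this holds and $b=\infty$, the choice $p=(\ln t)/C$ gives $H(t)\ge(t\ln t)/C-t$ for large $t$. Conversely, let $H(t)\ge ct\ln t$ for $t\ge t_2\ge1$. Then $b=\infty$, since otherwise $H(t)=O(t)$. We also have $H(t)\ge t-h(1)$ for all $t$. By the Fenchel--Moreau theorem, for $p>1$,
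\[
h(p)=\sup_t(pt-H(t))\le\max\big((p-1)t_2+h(1),\ ce^{p/c}\big).
\]
This completes the proof.\done

\stmt{Example 5.1.} The majorizing measure condition is necessary and sufficient, on every compact metric space, for increments in $G\psi$ with $\psi(p)=p^{1/r}$, $r>0$, or $\psi(p)=\exp(Cp^\gamma)$, $C,\gamma>0$. These are examples from [8]. The same is true for $\psi(p)=\exp(e^p)$. It is false for $\psi(p)=\exp(e^{p^\gamma})$ with $\gamma>1$, although all moments of the increments are then finite. For Orlicz norms as in (i), Talagrand's growth rate $u^{c\ln\ln u}$ cannot be lowered.

\stmt{Example 5.2.} Let $p>1$. By Section 2 and Theorem 5.1, all fields on a compact space $T$ that satisfy
\[
\Prob\big(|\xi_s-\xi_t|>u\,d(s,t)\big)\le u^{-p},\qquad u>0,\ s,t\in T,
\]
are bounded if and only if $\sup_t\int_0^Dm(B(t,\eps))^{-1/p}\,d\eps<\infty$ for some probability measure $m$.

\stmt{Counterexample.} Replace the tail condition of Example 5.2 by the moment condition $|\xi_s-\xi_t|_p\le d(s,t)$. Then $\Delta=\infty$, and no test (5.1) characterizes boundedness on all compact spaces. By Proposition 5.1, the same holds for every Grand Lebesgue space with $b<\infty$.

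\section{Concluding remarks.}

{\bf A.} The form (1.1) of the norm is used in an essential way in Lemma 4.1, where a single Young function is averaged over the edges of the graph. We make no claim about rearrangement invariant norms that are not of this form, such as the Lorentz norms $L_{p,1}$.

\medskip
{\bf B.} Theorem 5.1 concerns all compact spaces at once. When $\Delta=\infty$, majorizing measures may still be necessary on a particular space, as in [2] and [14]. We do not give a criterion for an individual space in that case. The theorem shows that no such criterion can have the form (5.1).

\medskip
{\bf C.} The extremal graphs are not homogeneous in general. We do not know whether the lower bound in (4.1) can always be attained by a translation invariant metric on a finite group.

\vspace{6mm}
\noindent{\bf References.}

\medskip\noindent
{\bf 1. Bednorz W.} {\it A theorem on majorizing measures.} Ann. Probab. {\bf 34} (2006), 1771--1781.

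\medskip\noindent
{\bf 2. Bednorz W.} {\it Majorizing measures on metric spaces.} C. R. Acad. Sci. Paris, Ser. I, {\bf 348} (2010), 75--78.

\medskip\noindent
{\bf 3. Bednorz W.} {\it The majorizing measure approach to the sample boundedness.} arXiv:1211.3898.

\medskip\noindent
{\bf 4. Buldygin V.V., Kozachenko Yu.V.} {\it Metric Characterization of Random Variables and Random Processes.} Translations of Mathematical Monographs, {\bf 188}, AMS.

\medskip\noindent
{\bf 5. Fernique X.} {\it R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes.} Lecture Notes in Math. {\bf 480}, Springer (1975), 1--96.

\medskip\noindent
{\bf 6. Formica M.R., Ostrovsky E.} {\it Criterion for the coincidence of strong and weak Orlicz spaces.} arXiv:1812.11781.

\medskip\noindent
{\bf 7. Gupta A., Newman I., Rabinovich Y., Sinclair A.} {\it Cuts, trees and $\ell_1$-embeddings of graphs.} Combinatorica {\bf 24} (2004), 233--269.

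\medskip\noindent
{\bf 8. Kozachenko Yu.V., Ostrovsky E., Sirota L.} {\it Equivalence between tails, Grand Lebesgue Spaces and Orlicz norms for random variables without Cramer's condition.} arXiv:1710.05260.

\medskip\noindent
{\bf 9. Laakso T.J.} {\it Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincar\'e inequality.} Geom. Funct. Anal. {\bf 10} (2000), 111--123.

\medskip\noindent
{\bf 10. Mettu R.R., Plaxton C.G.} {\it The online median problem.} SIAM J. Comput. {\bf 32} (2003), 816--832.

\medskip\noindent
{\bf 11. Ostrovsky E., Rogover E.} {\it Maximal inequalities in bilateral Grand Lebesgue spaces over unbounded measure.} arXiv:0808.3247.

\medskip\noindent
{\bf 12. Ostrovsky E., Sirota L.} {\it A counterexample for equivalence result between tails behavior and Grand Lebesgue Spaces norms.} arXiv:1711.04182.

\medskip\noindent
{\bf 13. Talagrand M.} {\it Regularity of Gaussian processes.} Acta Math. {\bf 159} (1987), 99--149.

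\medskip\noindent
{\bf 14. Talagrand M.} {\it Sample boundedness of stochastic processes under increment conditions.} Ann. Probab. {\bf 18} (1990), 1--49.

\end{document}
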